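\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath,amsthm}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\begin{document}
\title{On the Steady-State Estimation Error of Scalar Kalman Filters Over Fading Channels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar Gauss-Markov process with nonzero driving noise is tracked by a Kalman filter through an i.i.d.\ fading channel, which is known to the receiver and is not identically zero. Parseh and Kansanen showed that the estimation error variance converges in law and that, when the channel SNR has a density, the limit has a density which solves an integral equation. Their proof rests on Bougerol's theory of Kalman filtering with random coefficients. In this paper, the theorem is proved from first principles. The convergence follows from a bounded monotone sequence and a comparison of two chords of a concave function. No contraction estimate, ergodic theorem or moment condition is used, and stable and unstable signals are treated together. For Rayleigh fading and thresholds up to the driving noise variance, we also rederive the known outage bounds and correct the remainder term of the high SNR expansion.
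\end{abstract}

\begin{IEEEkeywords}
Kalman Filter, Fading Channels, Random Riccati Equation, Concavity, Outage Probability
\end{IEEEkeywords}

\section{Introduction}
A sensor which cannot afford coding delay may send its samples directly over a wireless link and leave their reconstruction to a Kalman filter at the receiver. If the link fades, the error variance of the filter keeps fluctuating with the channel. The long-run probability that it exceeds a threshold, called the estimation error outage probability, is then a natural measure of quality. This measure presupposes that the error variance has a limiting distribution.

In \cite{parseh}, Parseh and Kansanen established this limit for scalar signals and i.i.d.\ fading, and gave an integral equation for its probability density function (pdf). They obtain the limit from \cite[Theorem 2.4]{bougerol}, and the equation from a result on invariant measures in \cite{hernandez}. The difficulty is thus carried by \cite{bougerol}, where Riccati maps are shown to contract a Riemannian metric and convergence is deduced under ergodicity, observability, controllability and integrability hypotheses. In \cite{dey}, stability results of this kind had already been applied to faded measurements. For Bernoulli packet losses, convergence in law is derived in \cite{censi} from an average contraction theorem, and in \cite{kar} from a limit-set dichotomy for order-preserving, strongly sublinear random dynamical systems. Of these works, \cite{kar} is the closest to ours in its use of the shape of the Riccati map.

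Further tools are available in one dimension. The theory of monotone Markov chains, from \cite{dubins} to the recent \cite{kamihigashi}, gives convergence once a mixing or asymptotic contractivity condition has been verified. The recursion can also be unfolded into a random continued fraction, as is done for related chains in \cite{chamayou}, and handled with the Seidel-Stern convergence criterion. In \cite{alseda}, a quantitative form of strict concavity is shown to contract relative distances along a sequence of interval maps. Each of these routes needs its own theorem or estimate to show that the initial condition is forgotten.

In this paper, that step takes one line. We extend the filter update to one negative value of the error variance, which is mapped to zero whatever the channel does. Concavity then bounds the effect of any initial condition by a multiple of the latest increment of a bounded increasing sequence, and such increments tend to zero. The other ingredients are classical. Composing the random maps in reverse order is due to Loynes \cite{loynes} in the monotone setting, and was made a general principle by Letac \cite{letac}; see also \cite{diaconis}. Monotonicity and concavity of Riccati maps are standard \cite{sinopoli}, and the use of concavity to obtain uniqueness goes back to Krasnosel'skii \cite{kras}. Our contribution is the chord comparison \eqref{eq:chord} which joins these ingredients, and which we have not seen used for this purpose.

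After fixing the model in Sec.~\ref{sec:model}, we state the theorem in Sec.~\ref{sec:stat} and specialize it to Rayleigh fading. The high SNR outage is treated in Sec.~\ref{sec:snr}. The whole proof of the theorem is Appendix~\ref{app:main}, which uses nothing beyond the recursion \eqref{eq:rec}.

\section{System Model and Problem Definition}\label{sec:model}
The model of \cite{parseh} is
\begin{align*}
x(n)=\rho x(n-1)+u(n),\qquad y(n)=h(n)x(n)+v(n),\qquad n\geq1,
\end{align*}
where $x(0)\sim\mathcal{CN}(0,M(0))$ with $0\leq M(0)<\infty$. The noises $u(n)$ and $v(n)$ are white circular Gaussian, with variances $\sigma_u^2>0$ and $\sigma_v^2>0$. The gains $h(n)$ are i.i.d.\ and known to the receiver. The initial state, the two noises and the channel are mutually independent. As in \cite{parseh}, $\rho$ is real and nonzero. (For $\rho=0$ the error variances are i.i.d.\ and convergence is trivial.)

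Write $\gamma(n)=|h(n)|^2/\sigma_v^2$ for the instantaneous SNR, and $M(n)$ for the instantaneous estimation error variance (IEV) of the Kalman filter. The prediction step produces the variance $P(n)=\rho^2M(n-1)+\sigma_u^2$, and the correction step reduces it to $P(n)/(1+\gamma(n)P(n))$. Thus
\begin{align}\label{eq:rec}
M(n)=T_{\gamma(n)}\big(M(n-1)\big),\qquad
T_g(m)=\frac{\rho^2m+\sigma_u^2}{1+g(\rho^2m+\sigma_u^2)}.
\end{align}
The problem is to show that $M(n)$ has a limit law and to describe it. When that law has a pdf, it determines the outage probability
\begin{align*}
P_{\rm out}(M_{\rm th})=\lim_{n\to\infty}\Pr\big(M(n)\geq M_{\rm th}\big)
\end{align*}
at every threshold $M_{\rm th}$.

\section{Steady-State Properties of the Estimation Error Variance}\label{sec:stat}
We first consider an arbitrary fading distribution, and then the Rayleigh case.

\subsection{Asymptotic Pdf Under General Fading}
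Let $M_{\max}=\sigma_u^2\sum_{j\geq0}\rho^{2j}$, which is $\sigma_u^2/(1-\rho^2)$ for $|\rho|<1$ and $\infty$ otherwise. The following is \cite[Theorem 1]{parseh}, with uniqueness made explicit.

\begin{Theorem}\label{thm:main}
Let $\rho\neq0$ and $\sigma_u^2>0$, and let $\gamma(n)\in[0,\infty)$ be i.i.d.\ with $\Pr(\gamma(1)>0)>0$. Then $M(n)$ converges in law to a finite random variable $M_\infty$ with $0<M_\infty\leq M_{\max}$. The limit law does not depend on $M(0)$, and it is the only stationary law of \eqref{eq:rec} on $[0,\infty)$. If $\gamma(1)$ has a pdf $f_\gamma$, taken to be zero on the negative axis, then $M_\infty$ has a pdf $f_M$ which satisfies
\begin{align}\label{eq:int}
f_M(M)=\frac1{M^2}\int_0^{M_{\max}}
f_\gamma\left(\frac1M-\frac1{\rho^2m+\sigma_u^2}\right)f_M(m)\,dm,\qquad M>0.
\end{align}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For $M>\sigma_u^2$, the integrand vanishes when $m<(M-\sigma_u^2)/\rho^2$. For $M\leq\sigma_u^2$, the argument of $f_\gamma$ is never negative. This gives the two-part form of the equation in \cite[Lemma 1]{parseh}.

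\subsection{Asymptotic Pdf Under Rayleigh Fading}
Now let $f_\gamma(\gamma)=\lambda e^{-\lambda\gamma}$ for $\gamma\geq0$, so that the average SNR is $1/\lambda$. Put
\begin{align*}
W=\frac1{\rho^2M_\infty+\sigma_u^2},\qquad \kappa=E\big(e^{\lambda W}\big).
\end{align*}
Since $0<W<1/\sigma_u^2$, we have $1<\kappa<e^{\lambda/\sigma_u^2}$. For $0<M\leq\sigma_u^2$, equation \eqref{eq:int} and one integration give
\begin{align}\label{eq:ray}
f_M(M)=\frac{\kappa\lambda}{M^2}e^{-\lambda/M},\qquad
P_{\rm out}(M)=1-\kappa e^{-\lambda/M}.
\end{align}
On this range, bounds on $\kappa$ are therefore bounds on the outage probability. Those of \cite[Lemmas 2 and 3]{parseh} read as follows, with the convention $1/\infty=0$.

\begin{Lemma}\label{lem:kappa}
Under Rayleigh fading, define
\begin{align*}
a_\kappa&=1-\int_0^{\sigma_u^2}e^{\lambda/(\rho^2m+\sigma_u^2)}\frac{\lambda}{m^2}e^{-\lambda/m}\,dm,\\
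\kappa_l&=\left(a_\kappa e^{-\lambda/M_{\max}}+e^{-\lambda/\sigma_u^2}\right)^{-1},\qquad
\kappa_u=\left(a_\kappa e^{-\lambda/((1+\rho^2)\sigma_u^2)}+e^{-\lambda/\sigma_u^2}\right)^{-1}.
\end{align*}
Then $\kappa_l<\kappa<\kappa_u$, and all three tend to $1$ as $\lambda\to0$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:kappa}.
\end{proof}

\section{Outage Probability for High SNR}\label{sec:snr}
Formula \eqref{eq:ray} also determines how fast the outage probability decays as the SNR grows.

\begin{Lemma}\label{lem:snr}
Under Rayleigh fading, fix $\rho\neq0$, $\sigma_u^2>0$ and $0<M_{\rm th}\leq\sigma_u^2$. As $\lambda\to0$,
\begin{align*}
P_{\rm out}(M_{\rm th})=\left(\frac1{M_{\rm th}}-\frac1{\sigma_u^2}\right)\lambda
+\frac{\rho^2}{\sigma_u^4}\lambda^2\ln\frac1\lambda+\mathcal O(\lambda^2).
\end{align*}
\end{Lemma}
\begin{proof}
Since $W$ is bounded uniformly in $\lambda$, \eqref{eq:ray} gives
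\begin{align*}
P_{\rm out}(M_{\rm th})=1-E\big(e^{-\lambda(1/M_{\rm th}-W)}\big)
=\lambda\left(\frac1{M_{\rm th}}-E(W)\right)+\mathcal O(\lambda^2).
\end{align*}
By Tonelli's theorem,
\begin{align*}
\frac1{\sigma_u^2}-E(W)=\int_0^\infty\frac{\rho^2}{(\rho^2m+\sigma_u^2)^2}\,P_{\rm out}(m)\,dm.
\end{align*}
The range $m<\lambda$ contributes $\mathcal O(\lambda)$. So does the range $m>\sigma_u^2$, where $P_{\rm out}(m)\leq P_{\rm out}(\sigma_u^2)\leq\lambda/\sigma_u^2$. In between, the first factor is $\rho^2/\sigma_u^4+\mathcal O(m)$. The second is $\lambda/m+\mathcal O(\lambda+\lambda^2/m^2)$, by \eqref{eq:ray} and $\kappa=1+\mathcal O(\lambda)$. Hence the integral equals $(\rho^2/\sigma_u^4)\lambda\ln(1/\lambda)+\mathcal O(\lambda)$, as required.
\end{proof}

The linear term agrees with \cite[Lemma 4]{parseh}. The remainder is given there as $\mathcal O(\lambda^2)$. The logarithmic term is lost in that calculation when $f_M$, which itself depends on $\lambda$, is replaced by a Dirac mass.

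\section{Conclusions}
For a scalar Kalman filter with nonzero driving noise and a nonzero i.i.d.\ channel, convergence in law of the IEV was reduced to three properties of the update: it is increasing and concave, it sends one fixed argument to zero for every channel value, and it is bounded when the channel is nonzero. When the SNR has a pdf, the integral equation then follows by conditioning. The Rayleigh outage results for thresholds up to $\sigma_u^2$ were derived from that equation.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We begin with a deterministic statement about the maps $T_g$ of \eqref{eq:rec}.

\begin{Lemma}\label{lem:det}
Let $g_1,g_2,\ldots\geq0$ be not all zero, and let $G_n=T_{g_1}\circ\cdots\circ T_{g_n}$, with $G_0$ the identity. Then $G_n(m)$ converges to a finite limit, which is the same for all $m\geq0$.
\end{Lemma}
\begin{proof}
Put $c=\sigma_u^2/\rho^2$ and $a_n=G_n(0)$. The function $p\mapsto p/(1+gp)$ is increasing and concave for $p\geq0$. Hence each $T_g$ is an increasing concave map of $[-c,\infty)$ into $[0,\infty)$, and so is each $G_n$ with $n\geq1$. Since $T_g(-c)=0$ for every $g$,
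\begin{align*}
a_{n-1}=G_n(-c)\leq G_n(0)=a_n.
\end{align*}
Choose $k$ with $g_k>0$. Then $T_{g_k}\leq1/g_k$, so $a_n\leq G_{k-1}(1/g_k)$ for all $n\geq k$. Thus $a_n$ has a finite limit. For $m>0$, concavity says that the chord of $G_n$ over $[0,m]$ is no steeper than its chord over $[-c,0]$. That is,
\begin{align}\label{eq:chord}
0\leq G_n(m)-a_n\leq\frac mc\,(a_n-a_{n-1}),
\end{align}
and the right side tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Almost surely, the numbers $g_n=\gamma(n)$ are not all zero. Let $M_\infty$ be the limit given by Lemma~\ref{lem:det}. Reversing the order of $\gamma(1),\ldots,\gamma(n)$ preserves their joint law, so $M(n)$ has the law of $G_n(M(0))$. Hence $M(n)$ converges in law to $M_\infty$. This holds also for a random $M(0)$ independent of the channel, so no other law can be stationary. The bound $T_g(m)\leq\rho^2m+\sigma_u^2$ gives $a_n\leq\sigma_u^2\sum_{j=0}^{n-1}\rho^{2j}$, so $M_\infty\leq M_{\max}$.

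Let $M'$ be the limit formed in the same way from $\gamma(2),\gamma(3),\ldots$. It is independent of $\gamma(1)$ and has the law of $M_\infty$. By continuity, $M_\infty=T_{\gamma(1)}(M')$. Therefore this law is stationary, $M_\infty>0$, and
\begin{align*}
\frac1{M_\infty}=\gamma(1)+\frac1{\rho^2M'+\sigma_u^2}.
\end{align*}
If $\gamma(1)$ has the pdf $f_\gamma$, a change of variable shows that the conditional pdf of $M_\infty$ given $M'=m$ is
\begin{align*}
\frac1{M^2}f_\gamma\left(\frac1M-\frac1{\rho^2m+\sigma_u^2}\right),\qquad M>0.
\end{align*}
Define $f_M(M)\in[0,\infty]$ as the average of this expression over the law of $M'$. Then $f_M$ is a pdf of $M_\infty$, and hence of $M'$. Writing the average as an integral against $f_M$ gives \eqref{eq:int}.
\end{proof}

\section{Bounds and High SNR Limits for $\kappa$}\label{app:kappa}
As in \cite{parseh}, we split the expectation which defines $\kappa$ at $M_\infty=\sigma_u^2$. By \eqref{eq:ray}, the event $B=\{M_\infty>\sigma_u^2\}$ has probability $1-\kappa e^{-\lambda/\sigma_u^2}>0$, and its complement contributes $\kappa(1-a_\kappa)$ to $\kappa$. With $b=E(e^{\lambda W}\mid B)$, it follows that
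\begin{align}\label{eq:split}
\kappa a_\kappa=b\big(1-\kappa e^{-\lambda/\sigma_u^2}\big).
\end{align}
Hence $a_\kappa>0$ and $1/\kappa=a_\kappa/b+e^{-\lambda/\sigma_u^2}$. Since $M_\infty$ has no atoms and $\rho^2M_{\max}+\sigma_u^2=M_{\max}$, almost surely on $B$ we have
\begin{align*}
\frac1{M_{\max}}<W<\frac1{(1+\rho^2)\sigma_u^2}.
\end{align*}
The resulting bounds on $b$ give $\kappa_l<\kappa<\kappa_u$. Finally, $\kappa$ and $b$ both lie in $[1,e^{\lambda/\sigma_u^2}]$, so they tend to $1$ as $\lambda\to0$. Then $a_\kappa\to0$ by \eqref{eq:split}, and $\kappa_l,\kappa_u\to1$. This proves Lemma~\ref{lem:kappa}.

\end{document}
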